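# Index restrictions on generalized Lagrange multipliers for abnormal set-constrained optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We strengthen the second-order necessary optimality condition of Arutyunov, Avakov and Izmailov for problems with a constraint $F(x)\in Q$, where $Q$ is a closed convex set in a Banach space. Their 2-regularity assumption is allowed to fail by a finite-dimensional defect, so no regularity is needed when the image space is finite-dimensional. If the cone of generalized Fritz John multipliers has finite dimension $r$, then one multiplier satisfies the second-order inequality with its sigma-term and also defines a quadratic form of index at most $\max\{r-2,0\}$ on an explicit subspace. In directions that are not 2-regular, the sigma-term is taken over tangent elements generated by a common sequence of step sizes. The index bound is attained for $r=3,4,6,10$. For polyhedral $Q$ in finite dimension we obtain analogous conditions of every order.

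**Keywords** Abnormal problem · Abstract constraints · 2-regularity · Index of a quadratic form · Sigma-term

**Mathematics Subject Classification** 49K27 · 90C30 · 47J07

## 1 Introduction

We study the problem

$$\text{minimize } f(x)\quad\text{subject to } F(x)\in Q, \tag{1}$$

in which $f$ is a smooth real function on a Banach space $X$, $F$ is a smooth mapping from $X$ to a Banach space $Y$, and $Q\subset Y$ is closed and convex. At a local solution $\bar x$ satisfying Robinson's constraint qualification, necessary conditions are expressed through the usual Lagrangian [12, Chapter 3]. At an *abnormal* solution, where this qualification fails, these conditions may be false, while their Fritz John versions often hold regardless of $f$. Two theories address this difficulty.

The first goes back to Avakov [7]. It uses a generalized Lagrangian, which we write with a multiplier $\lambda_0$ for the objective:

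$$L_2(x,h,\lambda_0,\lambda^1,\lambda^2)=\lambda_0f(x)+\langle\lambda^1,F(x)\rangle+\langle\lambda^2,F'(x)h\rangle. \tag{2}$$

For problem (1), its central result is due to Arutyunov, Avakov and Izmailov [4, Theorem 6]. If $F$ is 2-regular in a critical direction $h$, then $L_2$ is stationary for some multipliers with $\lambda_0=1$, and it satisfies a second-order inequality with a curvature term, the $\sigma$-term. Related results are in [8] for mathematical programming, in Gfrerer's work [14] on degenerate abstract constraints, and in [10] for mixed-order stationarity. Higher-order regularity is treated in [15,19], and third-order openness in [11]. If 2-regularity is simply dropped and $\lambda_0=0$ is admitted, the original difficulty returns. For finitely many equality constraints, the conditions then hold for every $f$ in each critical direction that is not 2-regular.

The second theory keeps the usual Lagrangian and bounds the index of its Hessian. It was developed by Milyutin [16] and Arutyunov [3], and by Agrachev and Sarychev in control theory (see [2, Chapter 20]). For refinements, including set constraints and improved bounds, see [5,6,9]. Conditions involving only two derivatives, however, cannot distinguish the cusp $x_2^2=x_1^3$ from the isolated point $x_2^2=-x_1^4$.

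We show that an index restriction can be imposed on the multiplier $\lambda^2$ of the first theory. Our main result, Theorem 3, improves [4, Theorem 6] in two ways under the same smoothness assumptions.

- The assumption of 2-regularity need only hold modulo a finite-dimensional subspace, which is automatic if $\dim Y<\infty$. When 2-regularity does fail, the tangent elements in the $\sigma$-term must be generated by a common sequence of step sizes.
- If the pairs $(\lambda_0,\lambda^2)$ satisfying all the conditions span a space of finite dimension $r$, then for a nonzero such pair the form $\langle\lambda^2,F''(\bar x)[\eta,\eta]\rangle$ has index at most $\max\{r-2,0\}$ on a subspace determined by $h$.

The restriction gives additional information both with and without 2-regularity. In each case we give an example where it rejects a point that neither [4, Theorem 6] nor any condition on two derivatives can reject. To our knowledge, an index bound for multipliers satisfying the second-order inequality for $L_2$ has not appeared before. We claim no novelty for the Fritz John form alone, and we obtain no index bound when $r=\infty$.

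Section 2 introduces the relaxed regularity assumption, and Section 3 proves a lemma on quadratic mappings. Section 4 contains the principal lemma and a multiplier rule along general sequences. From this rule we derive "first-order" conditions in Section 5, the main theorem in Section 6, and conditions of every order for polyhedral constraints in Section 7. The examples are in Section 8.

We assume throughout that $f$ is twice Fréchet-differentiable at the feasible point $\bar x$, and that $F$ has a Lipschitz-continuous second derivative near $\bar x$. After translations, $\bar x=0$, $f(\bar x)=0$ and $F(\bar x)=0\in Q$. We write

$$\varphi=f'(\bar x),\quad A=F'(\bar x),\quad B=F''(\bar x),\quad R=\bigcup_{s>0}sQ,\quad Z=\mathbf R\times Y.$$

The polar of a cone $K$ is $K^\circ$; thus $R^\circ$ is the normal cone to $Q$ at $F(\bar x)$. The dimension of a cone is that of its linear span. The support function of a set $S$ is $\sigma(\cdot,S)$, with $\sigma(\cdot,\emptyset)=-\infty$. The *index* of a quadratic form is the supremum of the dimensions of subspaces on which it is negative definite. For $\lambda\in Y^*$ and a subspace $N\subset X$, we denote by $\operatorname{ind}(\lambda;N)$ the index of $\langle\lambda,B[\eta,\eta]\rangle$ on $N$.

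We use the open mapping theorem in the following form [17]. Let $S\ni0$ be a closed convex set in a Banach space whose image under a continuous linear operator into a Banach space is absorbing. Then the image of the intersection of $S$ with the unit ball is a neighborhood of $0$.

## 2 Finite defect of 2-regularity

For $h\in X$, consider the convex cone

$$K(h)=\{(\langle\varphi,\xi\rangle+s,\ Ax+B[h,\xi]-u)\mid x,\xi\in X,\ A\xi\in R,\ u\in R,\ s\ge0\}\subset Z. \tag{3}$$

**Definition 1** The mapping $F$ has *finite defect* in a direction $h$ (at $\bar x$, with respect to $Q$) if, for some finite-dimensional subspace $Y_1\subset Y$,

$$\operatorname{im}A+B[h,A^{-1}(R)]-R+Y_1=Y. \tag{4}$$

By [4, Proposition 1], 2-regularity in the direction $h$ is the case $Y_1=\{0\}$. The defect is finite in every direction if $\operatorname{im}A$ has finite codimension, or if $\operatorname{int}Q\ne\emptyset$.

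For a nonempty convex set $C\subset Z$, put $\hat C=\bigcup_{s>0}sC$. We call $C$ *thick* if its linear span is closed and of finite codimension, and the interior $\operatorname{ri}\hat C$ of $\hat C$ relative to this span is nonempty. If $\dim Y<\infty$, every nonempty convex set is thick.

**Proposition 1** *Let (4) hold with $\dim Y_1<\infty$.*

*(i) There is $\gamma>0$ such that every $y\in Y$ with $\|y\|\le1$ can be written as*

$$y=Ax+B[h,\xi]-u+v,\qquad A\xi,u\in\gamma Q,\quad v\in Y_1,\quad \|x\|,\|\xi\|,\|u\|,\|v\|\le\gamma. \tag{5}$$

*(ii) Every nonempty convex set $C\subset Z$ with $C+K(h)\subset C$ is thick.*

*Proof* For (i), apply the open mapping theorem to the set $\{(x,\xi,u,v)\mid A\xi\in Q,\ u\in Q,\ v\in Y_1\}$, whose image is absorbing by (4).

Put $Z_1=\mathbf R\times Y_1$ and $V=\operatorname{span}C\supset K(h)$. By (i), each $z\in Z$ has the form $z=z^0+z^1$ with $z^0\in K(h)$, $z^1\in Z_1$ and $\|z^1\|\le\gamma'\|z\|$, where $\gamma'$ is a constant. Hence $V$ has a complement inside $Z_1$. The projection onto this complement along $V$ takes the same value at $z$ and $z^1$, so it is bounded. Thus $V$ is closed.

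Choose $c^1,\dots,c^m\in C$, $m\ge1$, whose span contains $Z_1\cap V$. If $z\in V$ is small, then $z^1=\sum a_ic^i$ with $|a_i|<1$. Consequently $\sum c^i+z=\sum(1+a_i)c^i+z^0\in\hat C$. □

The index will be measured on the subspace $N(h)$ defined by

$$P(h)=\{\eta\in X\mid\langle\varphi,\eta\rangle\le0,\ A\eta\in R,\ B[h,\eta]\in R-\operatorname{im}A\},\qquad N(h)=P(h)\cap(-P(h)). \tag{6}$$

It contains all $\eta\in\ker\varphi\cap\ker A$ with $B[h,\eta]\in\operatorname{im}A$, and consists of exactly these vectors if $Q=\{0\}$. In particular, its codimension in $X$ is at most $\dim Y+1$.

## 3 An auxiliary result

The next lemma is close to known facts about quadratic mappings. For $\Lambda=\mathbf R^r$ and indices at least $r$, it follows from the Agrachev–Sarychev theorem on regular zeros [2, Chapter 20]. For $\Lambda=\mathbf R^2_+$, it is essentially Yuan's lemma [20]. A gain of one unit in the index also occurs in the work of Arutyunov and Karamzin [5]. The study of negative eigenspaces over the sphere of multipliers is Agrachev's idea; see [1]. We prove the form that we need.

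**Lemma 1** *Let $\Lambda\subset\mathbf R^r$, $r\ge1$, be a closed convex cone with nonempty interior. Let $q:\mathbf R^n\to\mathbf R^r$ be a quadratic mapping such that $q_\lambda=\langle\lambda,q\rangle$ has index at least $\max\{r-1,1\}$ for each $\lambda\in\Lambda\setminus\{0\}$. Let $\mathbb B$ be the closed unit ball of $\mathbf R^n$.*

*Then there is $\delta>0$ such that every continuous $g:\mathbb B\to\mathbf R^r$ with $|g-q|<\delta$ on $\mathbb B$ takes a value in $\Lambda^\circ$.*

*Proof* Let $\Sigma$ be the set of unit vectors in $\Lambda$, and let $H_\lambda$ be the symmetric matrix of $q_\lambda$. It suffices to find $\delta>0$ with the following property: for each continuous $\lambda:\mathbb B\to\Sigma$, there is a continuous $s:\mathbb B\to S^{n-1}$ with $q_{\lambda(\eta)}(s(\eta))\le-\delta$ for all $\eta$.

Indeed, suppose that $g$ avoids $\Lambda^\circ$, and let $\lambda(\eta)$ be the normalized metric projection of $g(\eta)$ onto $\Lambda$. Then $\langle\lambda(\eta),g(\eta)\rangle>0$, so $q_{\lambda(\eta)}(\eta)>-\delta$ for all $\eta$. This fails at a Brouwer fixed point of $s$.

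Suppose first that the index is locally constant on $\Sigma$, as it is when $r=1$. The negative spectral subspaces of $H_\lambda$ then form a vector bundle of positive rank over $\Sigma$, and all negative eigenvalues are bounded above by some $-\delta<0$. The pullback of this bundle to $\mathbb B$ is trivial, and any unit section serves as $s$.

Otherwise $r\ge2$, and the index is at least $r$ at some $\lambda_*\in\Sigma$. We construct a continuous $s_0:\Sigma\to S^{n-1}$ with $q_\lambda(s_0(\lambda))<0$. By compactness, $s=s_0\circ\lambda$ then has the required property.

The set $\Sigma$ is either the whole sphere or is homeomorphic to a closed $(r-1)$-dimensional ball. Put $\Theta=S^{r-2}$ and take polar coordinates $\phi:\Theta\times[0,1]\to\Sigma$. They collapse $\Theta\times\{0\}$ to a point and, in the case of the sphere, collapse $\Theta\times\{1\}$ to $\lambda_*$. Choose $\delta_0>0$ such that each $H_\lambda$, $\lambda\in\Sigma$, has at least $r-1$ eigenvalues below $-\delta_0$. Call a continuous $v:\Theta\to S^{n-1}$ *negative at level $t$* if $q_{\phi(\vartheta,t)}(v(\vartheta))<0$ for all $\vartheta$. Call it *strongly negative* if these values are below $-\delta_0$.

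We claim that, at a fixed level, a negative map is homotopic through negative maps to a strongly negative one. Write $H(\vartheta)=H_{\phi(\vartheta,t)}$, and let $J(\vartheta)$ be the positive part of the matrix $-\delta_0I-H(\vartheta)$. It is continuous in $\vartheta$ and has rank at least $r-1$.

A small perturbation of $v$ makes $J(\vartheta)v(\vartheta)\ne0$ everywhere. To see this, cover $\Theta$ by finitely many closed sets, on each of which some minor of $J$ of order $r-1$ does not vanish. Since $\dim\Theta=r-2$, a continuous map from such a set to $\mathbf R^{r-1}$ can be approximated by nonvanishing ones. We can therefore make $Jv$ nonzero on that set by slightly changing the $r-1$ coordinates of $v$ that correspond to the columns of the minor. Treat the sets in turn, keeping each change small enough to preserve the earlier ones.

Now consider the normalized vectors $e^{-\tau H(\vartheta)}v(\vartheta)$, $\tau\ge0$. Their Rayleigh quotients are nonincreasing in $\tau$ and converge to eigenvalues below $-\delta_0$. By compactness of $\Theta$, they are all below $-\delta_0$ for some finite $\tau$. This proves the claim.

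Partition $[0,1]$ into intervals $[t_i,t_{i+1}]$ on which $H_{\phi(\vartheta,\cdot)}$ varies by less than $\delta_0$ in norm. Start at level $0$ with a constant strongly negative map. A map that is strongly negative at level $t_i$ is negative at all levels in $[t_i,t_{i+1}]$. Apply the claim at level $t_{i+1}$. By compactness, the resulting homotopy is also negative at all nearby levels, so it can be run over a short final part of $[t_i,t_{i+1}]$. Induction gives a continuous map on $\Theta\times[0,1]$ that is negative at each level.

If $\Sigma$ is the sphere, use a homotopy to a constant on the last interval instead. One exists because the set of unit vectors with $q_{\lambda_*}<0$ is homotopy equivalent to a sphere of dimension at least $r-1>\dim\Theta$. In either case the map descends to $\Sigma$ and gives $s_0$. □

## 4 A multiplier rule along sequences

Fix sequences $x^k\to0$ in $X$, $\rho_k\to0+$ and $\varepsilon_k>0$ such that

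$$(\|x^k\|+\rho_k)\rho_k=o(\varepsilon_k). \tag{7}$$

Define the affine mappings

$$\alpha_k(d)=\frac{f(x^k)+\langle\varphi,d\rangle}{\varepsilon_k},\qquad T_k(d,q)=\frac{F(x^k)+F'(x^k)d-q}{\rho_k^2}. \tag{8}$$

Let $G$ be the set of all $(\eta,\alpha,y)\in X\times Z$ for which there are $(d^k,q^k)\in X\times Q$ with

$$d^k/\rho_k\to\eta,\qquad\limsup\alpha_k(d^k)\le\alpha,\qquad T_k(d^k,q^k)\to y. \tag{9}$$

We make two assumptions, which will be verified in the later sections.

**(A1)** A convex cone $P\subset X$ containing $0$ and a thick convex set $C\subset Z$ satisfy $C+(\mathbf R_+\times\{0\})\subset C$ and $P\times C\subset G$.

**(A2)** There are a finite-dimensional subspace $Y_1\subset Y$, a number $a>0$ and positive numbers $\delta_k=o(\rho_k)$ such that $\sup_{\|y\|\le1}\operatorname{dist}(y,S_k(W_k))\to0$. Here $S_k(d,q,v)=T_k(d,q)+v$ and

$$W_k=\{(d,q,v)\in X\times Q\times Y_1\mid\|d\|\le\delta_k,\ \alpha_k(d)\le a,\ \|v\|\le a,\ \|S_k(d,q,v)\|\le2\}.$$

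By (A1), $\operatorname{span}C=\mathbf R\times Y_0$ and $Y=Y_0\oplus Y_2$, where $Y_0$ is closed and $\dim Y_2<\infty$. Split $b(\eta)=\frac12B[\eta,\eta]$ accordingly as $b_0(\eta)+b_2(\eta)$. The following is the principal lemma.

**Lemma 2** *Let $\bar x$ be a local solution of (1), and let (A1) and (A2) hold. Let $U$ be a compact subset of a finitely generated subcone of $P$, with $(0,-b_0(\eta))\in\operatorname{ri}\hat C$ for all $\eta\in U$.*

*Then $b_2$ can be approximated uniformly on $U$ by continuous mappings $U\to Y_2\setminus\{0\}$. In particular, $U=\emptyset$ if $Y_2=\{0\}$.*

*Proof* Suppose that $U\ne\emptyset$. Enlarge $Y_1$ so that it contains $Y_2$ and $b_0(U)$. Each $v\in Y_1$ then splits as $v_0+v_2$, with $v_0\in Y_0\cap Y_1$ and $v_2\in Y_2$. Choose $\beta>0$ so small that the points

$$c(\eta,u)=(-\beta,\,u-b_0(\eta)),\qquad(\eta,u)\in\Omega=U\times\{u\in Y_0\cap Y_1\mid\|u\|\le\beta\},$$

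lie in $\operatorname{ri}\hat C$. They form a compact subset of a finite-dimensional subspace of $\operatorname{span}C$. Hence they lie in a polytope with vertices $s_ic^i$, where $s_i>0$ and $c^i\in C$.

A triangulation of this polytope provides Lipschitz barycentric coordinates $m_i(\eta,u)$ of $c(\eta,u)$. The function $\tau=\sum m_is_i$ is positive and Lipschitz on $\Omega$, and $c/\tau\in\operatorname{conv}\{c^i\}$.

Fix any $\theta>0$ so small that $\theta a\le\beta/2$, and $\theta\|v_0\|\le\beta$ whenever $v\in Y_1$ and $\|v\|\le a$. The Lipschitz mapping $(\eta,u)\mapsto(\sqrt{\tau+\theta}\,\eta/\tau,\ c/\tau)$ takes values in a polytope contained in $P\times C\subset G$. Choose sequences (9) for the vertices of this polytope, and combine them by barycentric coordinates. We obtain continuous mappings $(d^k,q^k):\Omega\to X\times Q$ such that, uniformly on $\Omega$,

$$\tau d^k/\rho_k\to\sqrt{\tau+\theta}\,\eta,\qquad\tau T_k(d^k,q^k)\to u-b_0(\eta),\qquad\tau\alpha_k(d^k)\le-\beta+o(1). \tag{10}$$

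In the first two relations, the errors are finite sums of fixed Lipschitz functions multiplied by vectors tending to zero. Their Lipschitz constants therefore tend to zero as well.

For $\eta\in U$ and $w=(d',q',v)\in W_k$, evaluate $\tau,d^k,q^k$ at $(\eta,\theta v_0)$ and set

$$(d,q)=\frac{\tau(d^k,q^k)+\theta(d',q')}{\tau+\theta}\in X\times Q.$$

Then $d/\rho_k=\eta/\sqrt{\tau+\theta}+o(1)$ and $(\tau+\theta)\alpha_k(d)\le-\beta/2+o(1)$, uniformly in $(\eta,w)$. By (7) and the mean value theorem, $f(x^k+d)=\varepsilon_k(\alpha_k(d)+o(1))<0$ for large $k$. Local optimality of $\bar x$ now shows that $F(x^k+d)\ne q$ for all $(\eta,w)\in U\times W_k$ and all large $k$.

The mappings $\zeta\mapsto\rho_k^{-2}(F(x^k+\rho_k\zeta)-F(x^k)-\rho_kF'(x^k)\zeta)$ converge to $b$, together with their first derivatives, uniformly on bounded sets. With (10) this gives

$$(\tau+\theta)\frac{F(x^k+d)-q}{\rho_k^2}=b_2(\eta)-\theta v_2+\Phi_k(\eta,w),\qquad\Phi_k(\eta,w)=\theta S_k(w)+E_k(\eta,w), \tag{11}$$

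where $E_k$ is continuous and does not depend on $q'$. Put $|w|_k=\|d'\|/\delta_k+\|v\|$. Since $\delta_k=o(\rho_k)$, there are numbers $e_k\to0$ such that

$$\|E_k(\eta,w)\|\le e_k,\qquad\|E_k(\eta,w)-E_k(\eta,\tilde w)\|\le e_k|w-\tilde w|_k.$$

We solve $\Phi_k(\eta,w)=0$, continuously in $\eta$, by a Lyusternik–Graves iteration. Fix a large $k$. By (A2), choose $w^0\in W_k$ with $\|S_k(w^0)\|\le1/16$. For each unit vector $y$, choose $w_y\in W_k$ with $\|S_k(w_y)-y\|\le1/16$. Combine the vectors $w_y-w^0$ by a partition of unity on the unit sphere subordinate to balls of radius $1/8$, and extend by positive homogeneity. This yields a continuous mapping $\psi$ on $Y$ with

$$\psi(y)\in\|y\|(W_k-w^0),\qquad\|S_k'\psi(y)-y\|\le\|y\|/4,\qquad|\psi(y)|_k\le(2+2a)\|y\|,$$

where $S_k'$ is the linear part of $S_k$.

Define $w^{n+1}=w^n+\psi(-\Phi_k(\eta,w^n)/\theta)$. For $k$ large enough, $\|\Phi_k(\eta,w^0)\|\le\theta/2$. As long as the iterates lie in $W_k$,

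$$\|\Phi_k(\eta,w^{n+1})\|\le\Big(\frac14+\frac{(2+2a)e_k}{\theta}\Big)\|\Phi_k(\eta,w^n)\|\le\frac12\|\Phi_k(\eta,w^n)\|.$$

The partial sums of $\sum_n\|\Phi_k(\eta,w^n)\|/\theta$ are thus at most $1$. By convexity and induction, all iterates lie in $W_k$. This set is closed and bounded, so the iterates converge uniformly to a continuous $w:U\to W_k$ with $\Phi_k(\eta,w(\eta))=0$.

By (11), the continuous mapping $b_2(\eta)-\theta v_2(\eta)$ has no zeros on $U$. It differs from $b_2$ by $O(\theta)$, and $\theta$ can be taken arbitrarily small. □

**Theorem 1** *Let $\bar x$ be a local solution of (1), and let (A1) and (A2) hold. Let $\Lambda$ be the cone of all $(\lambda_0,\lambda)\in Z^*$ that are nonnegative on $C$.*

*(a) For each $\eta\in P$, there is a nonzero $(\lambda_0,\lambda)\in\Lambda$ with $\langle\lambda,B[\eta,\eta]\rangle\ge0$. In particular, $\Lambda\ne\{0\}$.*

*(b) If $r=\dim\Lambda<\infty$, there is a nonzero $(\lambda_0,\lambda)\in\Lambda$ with $\operatorname{ind}(\lambda;P\cap(-P))\le\max\{r-2,0\}$.*

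*Proof* Suppose that (a) fails for some $\eta$. Then $\Lambda$ contains no line, so $\operatorname{span}C=Z$ and $Y_2=\{0\}$. Every nonzero element of $\Lambda$ is positive at $(0,-b(\eta))$. By the separation theorem, this point lies in $\operatorname{int}\hat C$. This contradicts Lemma 2 with $U=\{\eta\}$.

To prove (b), choose a basis of $\operatorname{span}\Lambda$. Evaluation of the basis functionals defines a surjection $\pi:Z\to\mathbf R^r$. Coordinates in this basis identify $\Lambda$ with a closed convex cone in $\mathbf R^r$ with nonempty interior. Let $K\subset\mathbf R^r$ be its polar. By the bipolar theorem, $\operatorname{cl}\hat C=\pi^{-1}(-K)$. Since $C$ is thick,

$$\operatorname{ri}\hat C=\pi^{-1}(-\operatorname{ri}K),\qquad\mathbf R\times Y_0=\pi^{-1}(\operatorname{span}K).$$

Suppose that (b) fails. By compactness of the set of unit vectors in $\Lambda$, there is a finite-dimensional subspace $N_0\subset P\cap(-P)$ on which all nonzero elements of $\Lambda$ have index at least $\max\{r-1,1\}$. Identify $N_0$ with $\mathbf R^n$, and take $\delta$ from Lemma 1 for $q(\eta)=\pi(0,b(\eta))$. Choose $e\in\operatorname{ri}K$ with $|e|<\delta/2$, and set

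$$U=\{\eta\in\mathbb B\mid\pi(0,b_0(\eta))\in e+K\}.$$

Since $e+K\subset\operatorname{ri}K$, Lemma 2 applies to $U$. Together with the Tietze extension theorem, it gives a continuous $g_2:\mathbb B\to Y_2$ that has no zeros on $U$ and satisfies $|\pi(0,g_2-b_2)|<\delta/2$ on $\mathbb B$. By Lemma 1, for some $\eta\in\mathbb B$,

$$\pi(0,b_0(\eta))-e+\pi(0,g_2(\eta))\in K.$$

The first two terms lie in $\operatorname{span}K$, so $g_2(\eta)\in Y_0\cap Y_2=\{0\}$. But then $\eta\in U$, a contradiction. □

*Remark 1* This proof uses only the conclusion of Lemma 2, the thickness of $C$, and the inclusion $C+(\mathbf R_+\times\{0\})\subset C$.

## 5 "First-order" conditions with an index restriction

We now let $x^k$ approach $\bar x$ along a ray.

**Lemma 3** *Let $F$ have finite defect in a direction $h$. Let $t_k\to0+$ and $t_k^{3/2}\le\rho_k=o(t_k)$, and put $x^k=t_kh$ and $\varepsilon_k=\rho_k^2/t_k$.*

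*Then (7) holds. If $(0,c)\in G$ for some $c\in Z$, then $P(h)\times(c+K(h))\subset G$, and (A2) holds.*

*Proof* We omit the subscript $k$ from $t$ and $\rho$. Relation (7) follows from $t^2=o(\rho)$. Let $(d^k,q^k)$ correspond to $(0,c)$ in (9). Then $d^k=o(\rho)$, and

$$F'(th)=A+tB[h,\cdot]+O(t^2),\qquad q^k=tF'(th)h+o(\rho).$$

Take $\eta,\zeta,\xi,x\in X$, $u\in Y$ and $\gamma>0$ such that $A\eta$, $A\zeta+B[h,\eta]$, $A\xi$ and $u$ all belong to $\gamma Q$. Set

$$\begin{aligned}\tilde d^k&=d^k-4\gamma\rho th+\rho\eta+\rho t\zeta+(\rho^2/t)\xi+\rho^2x,\\ \tilde q^k&=(1-4\gamma\rho)q^k+\rho A\eta+\rho t(A\zeta+B[h,\eta])+(\rho^2/t)A\xi+\rho^2u.\end{aligned} \tag{12}$$

For large $k$, each of $\rho t$, $\rho^2/t$ and $\rho^2$ is at most $\rho$. Since $Q$ is convex and contains $0$, we have $\tilde q^k\in Q$. Moreover,

$$F'(th)(\tilde d^k-d^k)-(\tilde q^k-q^k)=4\gamma\rho\,(q^k-tF'(th)h)+\rho^2(Ax+B[h,\xi]-u)+O(\rho t^2).$$

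Therefore $\tilde d^k/\rho=\eta+o(1)$ and

$$\begin{aligned}T_k(\tilde d^k,\tilde q^k)&=T_k(d^k,q^k)+Ax+B[h,\xi]-u+o(1),\\ \alpha_k(\tilde d^k)&=\alpha_k(d^k)+(t/\rho)\langle\varphi,\eta\rangle+\langle\varphi,\xi\rangle+o(1).\end{aligned} \tag{13}$$

In view of (3) and (6), this proves the inclusion.

For fixed $\gamma$, these estimates are uniform over bounded data. Write $c=(\alpha,\bar y)$. For $\|y\|\le1$, represent $y-\bar y$ as in (5), with a larger constant $\gamma$ independent of $y$. Then (12) and (13) with $\eta=\zeta=0$ give (A2). □

Following [4], let $C_2(\bar x)$ be the cone of all $h$ with $\langle\varphi,h\rangle\le0$ for which there are $t_k\to0+$ and $z^k\to0$ in $X$ such that

$$\operatorname{dist}\big(t_kA(h+z^k)+\tfrac12t_k^2B[h,h],\,Q\big)=o(t_k^2). \tag{14}$$

This cone contains every contingent direction $h$ to the feasible set with $\langle\varphi,h\rangle\le0$ [4, Theorem 1].

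Let $\Lambda(h)$ be the cone of all $(\lambda_0,\lambda^2)\in Z^*$ that are nonnegative on $K(h)$. Explicitly,

$$\lambda_0\ge0,\qquad A^*\lambda^2=0,\qquad\lambda^2\in R^\circ,\qquad-\lambda_0\varphi-(B[h,\cdot])^*\lambda^2\in(A^{-1}(R))^\circ. \tag{15}$$

With $\lambda_0=1$, these are the conditions of [4, Theorem 3].

**Theorem 2** *Let $\bar x$ be a local solution of (1), and let $F$ have finite defect in a direction $h\in C_2(\bar x)$.*

*Then assertions (a) and (b) of Theorem 1 hold with $\Lambda=\Lambda(h)$ and $P=P(h)$.*

*Proof* By (14), choose $q^k\in Q$ with $\|t_kA(h+z^k)+\frac12t_k^2B[h,h]-q^k\|=\omega_kt_k^2$, where $\omega_k\to0$. Put

$$\nu_k=\omega_k+\|z^k\|+t_k,\qquad\rho_k=t_k\nu_k^{1/3},\qquad d^k=t_kz^k,$$

and take $x^k$ and $\varepsilon_k$ as in Lemma 3. For large $k$ we have $t_k^{3/2}\le\rho_k=o(t_k)$. Furthermore,

$$\|d^k\|/\rho_k\le\nu_k^{2/3},\qquad T_k(d^k,q^k)=O(\nu_k^{1/3}),\qquad\alpha_k(d^k)\le O(\nu_k^{1/3}).$$

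Thus $(0,0,0)\in G$. By Lemma 3 and Proposition 1, Theorem 1 applies with $C=K(h)$. □

## 6 "Second-order" conditions with an index restriction

In this section $F$ is also three times Fréchet-differentiable at $\bar x$. As in [4], let $M\subset Y$ be a closed linear subspace with

$$\operatorname{im}A\subset M\subset\operatorname{im}A-R. \tag{16}$$

For example, one can take $M=\operatorname{im}A$ if this image is closed. Let $\mathcal T^3(h;M)$ be the set of all $(w^1,w^2)\in(B[h,h]+M)\times Y$ for which there are $t_k\to0+$ and $z^k\to0$ in $X$ such that

$$\operatorname{dist}\big(t_kAh+\tfrac12t_k^2(w^1+Az^k)+\tfrac16t_k^3w^2,\,Q\big)=o(t_k^3). \tag{17}$$

We call $\mathcal T\subset\mathcal T^3(h;M)$ *synchronous* if one sequence $\{t_k\}$ serves all its elements; the sequences $\{z^k\}$ may differ. Every singleton is synchronous, and so is the convex set of all elements served by a given $\{t_k\}$.

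Let $\Lambda(h,\mathcal T)$ be the set of all $(\lambda_0,\lambda^2)\in Z^*$ for which there is $\lambda^1\in Y^*$ satisfying

$$\frac{\partial L_2}{\partial x}(\bar x,h,\lambda_0,\lambda^1,\lambda^2)=0,\qquad A^*\lambda^2=0, \tag{18}$$

$$\lambda_0\ge0,\qquad\lambda^1\in(R\cap M)^\circ,\qquad\lambda^2\in R^\circ, \tag{19}$$

$$\frac{\partial^2L_2}{\partial x^2}\Big(\bar x,h,\lambda_0,\lambda^1,\frac13\lambda^2\Big)[h,h]-\sigma\Big(\Big(\lambda^1,\frac13\lambda^2\Big),\mathcal T\Big)\ge0. \tag{20}$$

With $\lambda_0=1$, these are the conditions of [4, Theorem 6]. The factor $1/3$ inside the $\sigma$-term is the one produced by the proof given there, although formula (84) of the 2006 manuscript omits it.

**Theorem 3** *Let $\bar x$ be a local solution of (1), and let the closed subspace $M$ satisfy (16). Let $h\in C_2(\bar x)$, and let $\mathcal T\subset\mathcal T^3(h;M)$ be convex. Assume either that $F$ is 2-regular in the direction $h$, or that $F$ has finite defect in this direction and $\mathcal T$ is synchronous.*

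*(a) For each $\eta\in P(h)$, there are multipliers with $(\lambda_0,\lambda^2)\ne0$ satisfying (18)–(20) and $\langle\lambda^2,F''(\bar x)[\eta,\eta]\rangle\ge0$.*

*(b) If $r=\dim\Lambda(h,\mathcal T)<\infty$, there are multipliers with $(\lambda_0,\lambda^2)\ne0$ satisfying (18)–(20) and*

$$\operatorname{ind}(\lambda^2;N(h))\le\max\{r-2,0\}.$$

*In the 2-regular case, one can take $\lambda_0=1$ in both assertions.*

*Proof* Suppose first that $\mathcal T\ne\emptyset$. Let $C_0$ be the set of all points

$$c=\Big(\tfrac12\langle\varphi,\xi\rangle+\tfrac12f''(\bar x)[h,h],\ \ \tfrac12B[h,\xi]+\tfrac16\big(F'''(\bar x)[h,h,h]-w^2\big)\Big), \tag{21}$$

where $(w^1,w^2)\in\mathcal T$, $\xi\in X$ and $u:=A\xi+B[h,h]-w^1\in R$. This set is convex, and it is nonempty by (16). The set $C=C_0+K(h)$ is thick by Proposition 1. Let $\Lambda$ be the cone of functionals that are nonnegative on $C$. We show that $\Lambda$ has the properties in Theorem 1, and then that $\Lambda=\Lambda(h,\mathcal T)$.

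Take $c\in C_0$ as in (21), sequences as in (17), and $\gamma>0$ with $u\in\gamma Q$. Let $\hat q^k\in Q$ differ by $o(t_k^3)$ from the point appearing in (17). In Lemma 3 take $\rho_k=t_k^{3/2}$, so that $\varepsilon_k=t_k^2$. Set

$$d^k=\tfrac12t_k^2(\xi+z^k)-\tfrac\gamma2t_k^3h,\qquad q^k=(1-\tfrac\gamma2t_k^2)\hat q^k+\tfrac12t_k^2u.$$

Then $d^k=o(\rho_k)$, and $q^k\in Q$ for large $k$. Taylor's formula and $\langle\varphi,h\rangle\le0$ give

$$\begin{aligned}F(t_kh)+F'(t_kh)d^k-q^k&=t_k^3\Big(\tfrac12B[h,\xi]+\tfrac16\big(F'''(\bar x)[h,h,h]-w^2\big)\Big)+o(t_k^3),\\ f(t_kh)+\langle\varphi,d^k\rangle&\le\tfrac12t_k^2\big(\langle\varphi,\xi\rangle+f''(\bar x)[h,h]\big)+o(t_k^2).\end{aligned}$$

Hence $(0,c)\in G$. By Lemma 3, Theorem 1 applies to $P(h)$ and $c+K(h)$. If $\mathcal T$ is synchronous, one set $G$ serves all $c\in C_0$, so Theorem 1 applies to $P(h)$ and $C$.

Now let $F$ be 2-regular in the direction $h$, with $\mathcal T$ not necessarily synchronous. The projection of $K(h)$ to $Y$ is onto. Consequently $\operatorname{span}C=Z$, and $\lambda_0>0$ for every nonzero functional that is nonnegative on $K(h)$. By Remark 1, it suffices to check that $(0,-b(\eta))\notin\operatorname{int}\hat C$ for $\eta\in P(h)$.

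If this fails, then $(-\beta,-b(\eta))\in s(c+K(h))$ for some $\beta,s>0$ and $c\in C_0$. Theorem 1(a), applied to $c+K(h)$, gives a nonzero $(\lambda_0,\lambda)$ that is nonnegative on this set and satisfies $\langle\lambda,b(\eta)\rangle\ge0$. It is also nonnegative on $K(h)$, so $\lambda_0>0$. This contradicts $-\beta\lambda_0-\langle\lambda,b(\eta)\rangle\ge0$.

It remains to identify $\Lambda$. Take $(\lambda_0,\lambda^2)\in\Lambda$. It is nonnegative on $C_0$ and on $K(h)$, so (15) holds. Twice its value at the point (21) is

$$\ell(\xi,w^2)=\lambda_0\big(\langle\varphi,\xi\rangle+f''(\bar x)[h,h]\big)+\langle\lambda^2,B[h,\xi]\rangle+\tfrac13\langle\lambda^2,F'''(\bar x)[h,h,h]-w^2\rangle.$$

Consider the convex function

$$\chi(m)=\inf\{\ell(\xi,w^2)\mid(w^1,w^2)\in\mathcal T,\ A\xi+B[h,h]-w^1+m\in R\},\qquad m\in M.$$

We have $0\le\chi(0)<\infty$. By (16) and the open mapping theorem, applied to $X\times(Q\cap M)$, each small $m\in M$ admits $\xi'$ with $\|\xi'\|\le1$ and $A\xi'+m\in R$. Thus $\chi$ is bounded above near $0$ and has a subgradient at $0$. Extend this subgradient to $\lambda^1\in Y^*$. Then

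$$\ell(\xi,w^2)+\langle\lambda^1,A\xi+B[h,h]-w^1-u\rangle\ge0 \tag{22}$$

for all $\xi\in X$, $u\in R\cap M$ and $(w^1,w^2)\in\mathcal T$. Varying $\xi$ gives the first equation in (18). Varying $u$ gives $\lambda^1\in(R\cap M)^\circ$. Taking $\xi=0$ and $u=0$ gives (20).

Conversely, (18)–(20) imply (15) and (22). The vector $u$ associated with (21) always lies in $R\cap M$, so (22) gives nonnegativity on $C_0$. Hence $\Lambda=\Lambda(h,\mathcal T)$.

Finally, let $\mathcal T=\emptyset$, so that (20) is void. The same subgradient argument, with

$$\chi(m)=\inf\{\lambda_0\langle\varphi,\xi\rangle+\langle\lambda^2,B[h,\xi]\rangle\mid A\xi+m\in R\},$$

shows that $\Lambda(h,\emptyset)=\Lambda(h)$, and Theorem 2 applies. Under 2-regularity, $\lambda_0>0$ as before. □

In the 2-regular case, assertion (a) with $\eta=0$ is [4, Theorem 6]. The additional information comes from trial points $\bar x+th+t^{3/2}\eta+\cdots$. They are analogous to the square-root perturbations used in sensitivity analysis by Gauvin and Janin [13].

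The number $r$ is at most $1+\operatorname{codim}\operatorname{im}A$, since $A^*\lambda^2=0$. Hence, if $\dim Y<\infty$, assertion (b) holds for every $h\in C_2(\bar x)$ and every synchronous convex $\mathcal T$, with no regularity assumption. It yields $\lambda_0=1$ whenever all nonzero elements of $\Lambda(h,\mathcal T)$ with $\lambda_0=0$ violate the index bound. Under 2-regularity there are no such elements.

**Corollary 1** *Let $\bar x$ be a local solution of (1) with $Q=\{0\}$, and let $\operatorname{im}A$ be closed. Let $h\in C_2(\bar x)$, and let $\operatorname{im}A+B[h,\ker A]$ have finite codimension $\kappa$.*

*Then there are multipliers with $\lambda_0\ge0$ and $(\lambda_0,\lambda^2)\ne0$ that satisfy (18), satisfy (20) without the $\sigma$-term, and have $\operatorname{ind}(\lambda^2;N(h))\le\max\{\kappa-1,0\}$.*

*Proof* By (14), $Ah=0$ and $B[h,h]\in\operatorname{im}A$. We can thus take $M=\operatorname{im}A$ and $\mathcal T=\{(0,0)\}$. By (18), $\lambda^2$ annihilates $\operatorname{im}A+B[h,\ker A]$, so $r\le\kappa+1$. □

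## 7 Conditions of arbitrary order

Theorem 1 can also be applied along curves and at finer scales. Let $\dim Y<\infty$, let $Q$ be polyhedral, let $p\ge2$ be an integer, and let $F$ be of class $C^{p+1}$ near $\bar x$. Consider a polynomial curve $x(t)$ with $x(0)=\bar x$, and a pair $(\alpha,y)\in Z$, such that as $t\to0+$

$$f(x(t))\le\alpha t^p+o(t^p),\qquad\operatorname{dist}\big(F(x(t))-t^{2p-1}y,\,Q\big)=o(t^{2p-1}). \tag{23}$$

The order $2p-1$ is the one familiar from Tougeron's implicit function theorem [18].

Let $\Lambda_p$ be the cone of pairs $(\lambda_0,\mu(0))$, where $\lambda_0\ge0$, $\mu(t)$ is a polynomial with coefficients in $R^\circ$, and

$$\lambda_0t^{p-1}f'(\bar x)+(F'(x(t)))^*\mu(t)=O(t^p),\qquad\lambda_0\alpha+\langle\mu(0),y\rangle\ge0. \tag{24}$$

For $p=2$ and $\mu(t)=\lambda^2+t\lambda^1$, the first relation is (18) with $h=x'(0)$. Let $N_p$ be the space of values $\eta(0)$ of all polynomials $\eta(t)$ with $\langle\varphi,\eta(0)\rangle=0$ and $F'(x(t))\eta(t)=O(t^p)$.

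**Theorem 4** *Under the assumptions of this section, let $\bar x$ be a local solution of (1).*

*Then there is a nonzero $(\lambda_0,\mu(0))\in\Lambda_p$ with $\operatorname{ind}(\mu(0);N_p)\le\max\{\dim\Lambda_p-2,0\}$.*

*Proof* The sets $Q$ and $R$ coincide near $0$, so we may assume that $Q=R$. Let $\xi(t)$ and $u(t)$ be polynomials of degree less than $p$, with the coefficients of $u$ in $R$. Let $e_0,\dots,e_{p-1}$ be the first $p$ Taylor coefficients of $F'(x(t))\xi(t)-u(t)$. Let $K_p$ be the cone of all pairs $(\langle\varphi,\xi(0)\rangle+s,\,e_{p-1})$ obtained with $s\ge0$ and $e_0=\dots=e_{p-2}=0$. Put $C=(\alpha,y)+K_p$.

Take $t_k\to0+$, $x^k=x(t_k)$, $\rho_k=t_k^{p-1/2}$ and $\varepsilon_k=t_k^p$. Then (7) holds. By (23), there are $q^k\in Q$ with $T_k(0,q^k)\to y$, and $\limsup\alpha_k(0)\le\alpha$. This gives (A2) with $Y_1=Y$. The pairs

$$\big(\rho_k\eta(t_k)+t_k^p\xi(t_k),\ \ q^k+t_k^pu(t_k)\big)\in X\times Q$$

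show that $N_p\times C\subset G$. Indeed, $\rho_kF'(x^k)\eta(t_k)=o(\rho_k^2)$ and $\rho_k\langle\varphi,\eta(t_k)\rangle=o(\varepsilon_k)$. Thus Theorem 1 applies with $P=N_p$.

By the Farkas lemma, $(\lambda_0,\mu_0)$ is nonnegative on $K_p$ if and only if $\lambda_0\ge0$ and there are $\mu_1,\dots,\mu_{p-1}\in Y^*$ such that

$$\lambda_0\langle\varphi,\xi(0)\rangle+\sum_{j=0}^{p-1}\langle\mu_j,e_{p-1-j}\rangle\ge0$$

for all $\xi(t)$, and all $u(t)$ with coefficients in $R$. With $\mu(t)=\sum_jt^j\mu_j$, the left-hand side is the coefficient of $t^{p-1}$ in

$$\langle\lambda_0t^{p-1}\varphi+(F'(x(t)))^*\mu(t),\,\xi(t)\rangle-\langle\mu(t),u(t)\rangle.$$

The inequality is therefore equivalent to the inclusions $\mu_j\in R^\circ$ together with the first relation in (24). Hence $\Lambda_p$ is the cone of functionals that are nonnegative on $C$. □

## 8 Examples

We begin with a case in which [4, Theorem 6] applies but Theorem 3 is strictly stronger.

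*Example 1* Let $x=(x_1,x_2,z)\in\mathbf R^2\times\mathbf R^n$, let $q_1,\dots,q_m$ be quadratic forms, and let $c_1,\dots,c_m\in\mathbf R$. Minimize $x_2$ subject to

$$q_i(z)+c_ix_1^3-x_1x_2\le0\quad(i=1,\dots,m),\qquad-x_1\le0,\qquad x_2^2-x_1^2\le0. \tag{25}$$

At $\bar x=0$, the direction $h=(1,0,0)$ belongs to $C_2(\bar x)$ and is 2-regular. The only subspace satisfying (16) is $M=\operatorname{im}A$. For $\mathcal T=\{(B[h,h],0)\}$, the cone $\Lambda(h,\mathcal T)$ is given by

$$\lambda^2=(\mu,0,0),\qquad\mu\in\mathbf R^m_+,\qquad\lambda_0=\sum\mu_i,\qquad\sum c_i\mu_i\ge0.$$

On $N(h)=\{x_1=x_2=0\}$, the form defined by $\lambda^2$ is $2\sum\mu_iq_i$.

Take $n=1$, $m=2$, $q_1=z^2$, $q_2=-z^2$, $c_1=-1$ and $c_2=c>0$. Then $C_2(\bar x)$ is the ray generated by $h$. The conditions of [4, Theorem 6] hold for every $c>0$ and every admissible $\mathcal T$, with $\lambda^1=0$, $\mu=(0,1)$ and strict inequality in (20).

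Here $r=2$, so Theorem 3 requires a nonzero $\mu\ge0$ with $c\mu_2\ge\mu_1\ge\mu_2$. This is possible only for $c\ge1$. Conversely, if $c\ge1$, adding the first two constraints gives $x_1x_2\ge0$, and the last two then give $x_2\ge0$. Theorem 3 thus determines exactly when $\bar x$ is optimal. No condition on first and second derivatives can do so, because these derivatives do not depend on $c$.

In the next example 2-regularity fails and the curvature of $Q$ matters.

*Example 2* Let $X=Y=\mathbf R^3$, $a>0$, $\bar x=0$, and

$$f(x)=x_2-x_1^2,\qquad F(x)=(x_1,\,x_2,\,x_3^2-x_1^3),\qquad Q=\{y\mid y_2\ge ay_1^2,\ y_3=0\}.$$

The cone $C_2(\bar x)$ is the $x_1$-axis. None of its directions is 2-regular, so [4, Theorem 6] gives no information.

Take $h=(1,0,0)$, $M=\operatorname{im}A$ and $\mathcal T=\{((0,2a,0),0)\}$. Conditions (18)–(20) reduce to

$$\lambda^1=(0,-\lambda_0,\lambda^1_3),\qquad\lambda^2=(0,0,\mu),\qquad\lambda_0\ge0,\qquad\mu\le(a-1)\lambda_0.$$

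They hold for every $a$ with $\lambda_0=0$ and $\mu=-1$. However, $r=2$ and $N(h)$ is the $x_3$-axis, so the index bound requires $\mu\ge0$. This forces $\lambda_0>0$ and $a\ge1$. For $a\ge1$, the point $\bar x$ is clearly optimal.

Conditions on two derivatives again cannot detect this threshold. Replacing $-x_1^3$ by $x_1^4$ leaves these derivatives unchanged and makes $\bar x$ optimal for all $a$.

The third example requires the conditions of Section 7.

*Example 3* Let $p\ge3$, $f(x)=ax_1^p$, $F(x)=x_2^2-x_1^{2p-1}$ and $Q=\{0\}$. For $x(t)=(t,0)$, relations (23) hold with $(\alpha,y)=(a,-1)$. We have $N_p=\mathbf R^2$ and $\Lambda_p=\{(\lambda_0,\mu)\mid\lambda_0\ge0,\ \mu\le a\lambda_0\}$. Theorem 4 requires a nonzero element with $\mu\ge0$. It therefore gives $a\ge0$, which is exactly the condition for $\bar x=0$ to be optimal.

Finally, the classical Hopf mappings show that the bound in Theorem 3 cannot be lowered in general.

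*Example 4* Let $j\in\{1,2,4,8\}$, and identify $\mathbf R^j$ with the real numbers, complex numbers, quaternions or octonions. For $z=(u,v)\in\mathbf R^{2j}$, put $H(z)=(|u|^2-|v|^2,\,2u\bar v)\in\mathbf R^{j+1}$. Then $|H(z)|=|z|^2$, and $\langle e,H\rangle$ has index $j$ for every $e\ne0$.

Let $e_1,\dots,e_{j+2}$ be the vertices of a simplex containing the unit ball of $\mathbf R^{j+1}$. In (25), take $m=j+2$, $c_i=0$ and $q_i(z)=\langle e_i,H(z)\rangle-|z|^2$. Since $\max_iq_i\ge0$, the point $\bar x=0$ is optimal. Here $r=j+2$, and every nonzero nonnegative combination of the $q_i$ has index at least $j=r-2$.

The bound is thus attained for $r=3,4,6,10$, even under 2-regularity. We do not claim that it is attained for other $r>2$.
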